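# An Analysis of the Worst-Case Lipschitz Constants of Gaussian Deep Neural Networks: Sharp Limits on Improving the Product Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a deep neural network (DNN) is used both to measure expressiveness and to certify stability. For Gaussian weights, Zhou and Schoellig bounded its expectation by $\prod_l\sigma_w(\sqrt{n_l}+\sqrt{n_{l-1}})$ for every 1-Lipschitz activation. In this work, we determine how far this bound can be improved. We give one explicit analytic activation whose networks come within a factor $\sqrt{2/\pi}-o(1)$ per layer of the bound. This holds at every depth, for all biases, and for every architecture in which no two adjacent layers are both narrow. The constant $\sqrt{2/\pi}$ is optimal. For monotone activations, the optimal constant is $1/\sqrt\pi$. For constant width $n$, the bound grows by $2\sigma_w\sqrt n$ per layer. We show that the best replacement for the number $2$ lies between $1.61$ and $1.74$ in general, and between $1.13$ and $1.28$ for monotone activations.

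## 1. Introduction

Many guarantees for deep neural networks (DNNs), in robust classification as well as in learning-based control, depend on the network only through its Lipschitz constant. Zhou and Schoellig (2019) proposed this constant as a measure of expressiveness, in part because it can be analyzed for all 1-Lipschitz activations at once. For Gaussian weights, they proved an upper bound from the product of spectral norms and conjectured a lower bound from the linear network. At constant width, the two differ by a factor of $2$ per layer. For varying widths, the factor per layer can be arbitrarily large.

Several works refine the product of norms. Scaman and Virmaux (2018) and Combettes and Pesquet (2020) maximize over the possible slopes of the neurons, and Fazlyab et al. (2019) give a semidefinite certificate. For random ReLU networks, Geuchen et al. (2023) and Dirksen et al. (2025) estimate the true Lipschitz constant, the latter up to an absolute constant for sufficiently wide networks without biases. Berlyand et al. (2026) use Gaussian comparison to bound $\sup_x\|f(x)\|/\|x\|$ for ReLU and leaky ReLU networks without biases.

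While these results improve the product bound for particular weights or activations, they do not say how much of it is needed at its original level of generality. That question requires lower bounds on the true Lipschitz constant of an actual network.

In this work, we prove such lower bounds with the optimal constant per layer. We also prove that, at constant width, the product bound is exponentially loose for all activations simultaneously.

## 2. Preliminaries

We consider networks $f:\mathbb R^{n_0}\to\mathbb R^{n_{L+1}}$ with $L\ge1$ hidden layers,
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+\mathbf b_l),\qquad f(x)=W_{L+1}h_L+\mathbf b_{L+1}.$$
The matrices $W_l\in\mathbb R^{n_l\times n_{l-1}}$ have independent $\mathcal N(0,\sigma_w^2)$ entries, the biases are arbitrary, and $\sigma$ acts element-wise. Norms are Euclidean or spectral, and $\rho(f)$ is the Lipschitz constant of $f$ on $\mathbb R^{n_0}$. Theorem 2 of Zhou and Schoellig (2019) states that, for 1-Lipschitz $\sigma$,
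$$\mathbb E\rho(f)\le \prod_{l=1}^{L+1}\mathbb E\|W_l\|\le U:=\prod_{l=1}^{L+1}\sigma_w\big(\sqrt{n_l}+\sqrt{n_{l-1}}\big).\tag{1}$$

An activation is *of class $I$* if all its difference quotients lie in the interval $I$. We treat the *general class* $I=[-1,1]$ and the *monotone class* $I=[0,1]$, which contains ReLU, tanh and sigmoid. Throughout, $G$ and $H$ are independent standard normal variables, and
$$c_I:=\mathbb E\max_{d\in I}\,dGH=\begin{cases}2/\pi&\text{for the general class,}\\ 1/\pi&\text{for the monotone class.}\end{cases}$$

Define
$$\Theta_I:=\max_{D_1,\dots,D_L}\|W_{L+1}D_LW_L\cdots D_1W_1\|,\tag{2}$$
where the $D_l$ are diagonal with entries in $I$. By convexity in each entry, the maximum is attained at *extreme* matrices, whose diagonal entries are endpoints of $I$. Writing $f(x)-f(x')$ with difference quotients gives the known bound $\rho(f)\le\Theta_I$ for all activations of class $I$ and all biases (Combettes and Pesquet, 2020, Theorem 5.2).

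## 3. The Worst-Case Lipschitz Constant of an Architecture

We state the results in this section and prove them in the appendices.

### 3.1 Activations That Attain the Worst Case

The maximum in (2) treats the slopes of all neurons as independent variables, although they are all determined by one input. For suitable activations, this loses nothing.

**Theorem 1 (Extremal Activations).** *Let $\sigma(t)=at+\psi(t)$, where $a\neq0$, $\psi$ is $2\pi$-periodic and continuously differentiable, and $\sigma'(\mathbb R)=I$. For every architecture, almost surely,*
$$\rho(f)=\Theta_I\quad\text{for all choices of the biases.}$$
*Moreover, for each $\varepsilon>0$ there is a radius, depending on the weights but not on the biases, such that the Lipschitz constant of $f$ on every ball of that radius is at least $\Theta_I-\varepsilon$.*

Examples for the two classes are
$$\sigma_\pm(t)=\sin t+\tfrac18\sin2t-\tfrac t4,\qquad \sigma_+(t)=\tfrac12(t+\sin t),$$
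with derivatives $2\cos^4(t/2)-1$ and $\cos^2(t/2)$. The second is a shifted and rescaled Snake activation (Ziyin et al., 2020).

Every lower bound on $\Theta_I$ below is therefore a lower bound on the true Lipschitz constant for one fixed activation, even with zero biases and a scalar input. Every upper bound on $\Theta_I$ holds for the whole class.

### 3.2 Sharp Bounds for Arbitrary Widths

#### 3.2.1 Lower Bound

**Theorem 2 (Lower Bound for Every Architecture).** *For each $\varepsilon\in(0,1)$ there is $N$ with the following property. For every depth $L$, every $\sigma_w>0$, and all widths with $n_{l-1}+n_l\ge N$ for $l=1,\dots,L+1$,*
$$\Theta_I\ \ge\ \big((1-\varepsilon)\sqrt{c_I}\big)^{L+1}\,U$$
*with probability at least $1-\varepsilon$. The same lower bound holds for $\mathbb E\Theta_I$.*

The threshold $N$ depends neither on the depth nor on the ratios of the widths. The proof chooses the slopes layer by layer, starting either from the input or from the output. Either direction alone can lose a factor close to $c_I$ at almost every layer. We show that, at each layer, the two directions *together* lose at most $c_I$.

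#### 3.2.2 Upper Bound

**Theorem 3 (Optimality of the Constants).** *Fix $k\ge1$ and $\varepsilon>0$. For all sufficiently large $n$ and every odd $L$, the architecture with widths $k,n,k,n,\dots,n,k$ satisfies*
$$\mathbb E\Theta_I\le\big((1+\varepsilon)\sqrt{c_I}\big)^{L+1}\,U.$$

Thus $\sqrt{2/\pi}$ and $1/\sqrt\pi$ cannot be increased in Theorem 2, even if every layer is required to be wide.

These architectures also show which of the two estimates of Zhou and Schoellig has the right worst-case dependence on width. Their linear-network estimate has degree $(L+1)/4$ in $n$. By Theorem 2, the worst case has degree $(L+1)/2$, as $U$ does.

### 3.3 Bounds for Constant Width

When $n_1=\dots=n_L=n$, each additional layer multiplies $U$ by $2\sigma_w\sqrt n$. No element-wise activation sustains this rate.

**Theorem 4 (Growth Rate at Constant Width).** *Let $(\underline\kappa,\overline\kappa)=(1.61,\,1.74)$ for the general class and $(1.13,\,1.28)$ for the monotone class. There are absolute constants $C,N$ such that, for hidden width $n\ge N$ and all $L,n_0,n_{L+1}$,*
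$$C^{-1}(\underline\kappa/2)^L\,U\ \le\ \mathbb E\Theta_I\ \le\ C\,(\overline\kappa/2)^L\,U.$$
*In addition, $\mathbb P\big(\Theta_I\ge(\underline\kappa/2)^LU\big)\to1$ as $L\to\infty$ with $n\ge N$ and the input and output dimensions fixed.*

The value $1.28$ is $\sqrt{1+2/\pi}$ rounded up.

### 3.4 Differences Compared to Earlier Results

- *Alignment of singular vectors.* The closest result is Lemma 2 of Scaman and Virmaux (2018): slopes in $[0,1]$ can align two independent random directions up to $1/\pi$. They infer a factor $\pi^{-L}$ for matrices that are nearly of rank one, and Theorem 3 uses the same computation. Theorem 2 shows that, for Gaussian matrices of any shapes, the sharp factor per layer is the square root of theirs.
- *The linear network.* Combettes and Pesquet (2020) prove $\Theta_I\ge\|W_{L+1}\cdots W_1\|$. This bounds the certificate, and it need not bound $\rho(f)$, as a constant activation shows. Theorems 1 and 4 give networks whose true Lipschitz constant is exponentially larger than the linear one.
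- *Particular activations.* The ReLU estimates of Dirksen et al. (2025) are much smaller than $\Theta_I$, but they use the form of the activation and assumptions on the biases. Berlyand et al. (2026) obtain the rates $1$ for ReLU and $\sqrt{(3+\alpha^2)/2}$ for leaky slope $\alpha$, for the growth of $\|f(x)\|/\|x\|$ without biases. Theorem 4 bounds the Lipschitz constant uniformly over activations and biases.

## 4. Numerical Examples

The numbers in this section are evaluations of the theorems, not simulations.

### 4.1 Room for Improvement per Layer

The table gives $(\mathbb E\Theta_I/U)^{1/(L+1)}$ in the limit of wide, deep networks.

| Architecture | General class | Monotone class |
|---|---|---|
| Any | at least $\sqrt{2/\pi}\approx0.798$ | at least $1/\sqrt\pi\approx0.564$ |
| Alternating, $n\gg k$ | exactly $\sqrt{2/\pi}$ | exactly $1/\sqrt\pi$ |
| Constant width | $0.805$ to $0.870$ | $0.565$ to $0.640$ |

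For example, with thirty large weight matrices, no bound valid for all 1-Lipschitz activations can improve (1) by more than about $(\pi/2)^{15}\approx875$.

### 4.2 Implications for Control

For $\dot x=Ax+f(x)$ with $A$ Hurwitz, Zhou and Schoellig certify stability when $\rho(f)$ is below a threshold that depends on $A$. Fix a large width $n$, put $g=\sigma_w\sqrt n$, and let the depth grow. By (1), the test is passed with probability tending to one if $g<0.5$.

Theorem 4 extends this to $g\le0.78$ for all monotone activations. It also shows that, for $\sigma_+$ and $g\ge0.89$, the test fails with probability tending to one. For the general class, the two values are $0.57$ and $0.63$. Failure of this sufficient test does not by itself imply instability.

## 5. Discussion on the Assumptions

Theorem 1 may need large inputs, but restricting the domain does not change the worst case. The activation $\sigma(\nu t)/\nu$ has the same class as $\sigma$. Its network is $\tilde f(\nu x)/\nu$, where $\tilde f$ uses $\sigma$ and the biases $\nu\mathbf b_l$. By Theorem 1, its Lipschitz constant on any fixed ball tends to $\Theta_I$ almost surely as $\nu\to\infty$. ReLU also attains $\Theta_{[0,1]}$ if the biases may depend on the weights, since they can then impose any activation pattern near a given input.

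Our width thresholds are not explicit, and the proofs use Gaussian rotational invariance. We do not determine the exact growth rate at constant width within the intervals of Theorem 4.

## 6. Conclusion

For wide Gaussian DNNs, the product bound can be improved by at most $\sqrt{2/\pi}$ per layer over all 1-Lipschitz activations, and by at most $1/\sqrt\pi$ per layer over monotone ones. Both limits are attained. Any larger improvement must use more about the activation than the range of its slopes.

## Appendix A. Proofs of Main Results in Sec. 3

### A.1 Proof of Theorem 1: Extremal Activations

Dense windings on a torus are a familiar tool for periodic activations (see, e.g., Yarotsky, 2021). Here the linear term lets one winding control all layers at once.

Fix a center $x_0$ and a deterministic unit vector $e$. Let $z_l(s)$ be the pre-activation of layer $l$ at the input $x_0+se$. Put $\omega_1=W_1e$ and $\omega_l=aW_l\omega_{l-1}$. By induction,
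$$z_l(s)=s\omega_l+\Gamma_l\big(z_1(s),\dots,z_{l-1}(s)\big),\tag{3}$$
where $\Gamma_1=W_1x_0+\mathbf b_1$ and $\Gamma_l=aW_l\Gamma_{l-1}+W_l\psi(z_{l-1})+\mathbf b_l$. Each $\Gamma_l$ is $2\pi$-periodic in every coordinate. It is also Lipschitz, with a constant that does not depend on $x_0$ or on the biases.

Given $\omega_1,\dots,\omega_{l-1}$, the vector $\omega_l$ is almost surely a nondegenerate Gaussian. Hence $\omega=(\omega_1,\dots,\omega_L)$ has a density, and its coordinates are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $\mathbb R\omega$ is then dense modulo $2\pi$. By compactness, for each $\delta>0$ some segment $\{s\omega:|s|<r\}$ is $\delta$-dense.

Choose phases $\theta_l\in\mathbb R^{n_l}$ such that the matrices $\operatorname{diag}\sigma'(\theta_l)$ attain (2). Choose $|s|<r$ such that every $s\omega_l$ is within $\delta$ of $\theta_l-\Gamma_l(\theta_1,\dots,\theta_{l-1})$ modulo $2\pi$. By (3) and induction, $z_l(s)$ is within $C\delta$ of $\theta_l$ modulo $2\pi$, where $C$ depends only on the weights and on $\sigma$.

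Since $\sigma'$ is periodic and uniformly continuous, the Jacobian of $f$ at $x_0+se$ has norm at least $\Theta_I-\varepsilon$ once $\delta$ is small. The radius $r$ depends neither on $x_0$ nor on the biases. ∎

### A.2 Proof of Theorem 2: Lower Bound for Every Architecture

By homogeneity, we take $\sigma_w=1$ from now on. Let $A$ be an $m\times n$ standard Gaussian matrix, and let $u$ be an independent uniform unit vector in $\mathbb R^n$. The *gain of a layer* is
$$X(m,n):=\max_D\|ADu\|,$$
where $D$ is diagonal with entries in $I$. We prove the following in App. B.

**Proposition 5 (Forward and Backward Gains).** *For each class there is a deterministic function $R(m,n)>0$ such that:*

1. $R(m,n)\le\sqrt m+c_I\sqrt n$;
2. $R(m,n)\,R(n,m)\ge c_I(\sqrt m+\sqrt n)^2$;
3. $R(n,n)\ge1.619\sqrt n$ *in the general class, and* $R(n,n)\ge1.133\sqrt n$ *in the monotone class;*
4. $\mathbb E\log_+\big(R(m,n)/X(m,n)\big)\to0$ *as* $m+n\to\infty$.

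Let $u_0$ be a uniform unit vector independent of the weights. For $l=1,\dots,L+1$, choose an extreme $D_{l-1}$ that maximizes $X_l:=\|W_lD_{l-1}u_{l-1}\|$, breaking ties in a fixed order. Put $u_l=W_lD_{l-1}u_{l-1}/X_l$.

Replacing $W_l$ by $OW_l$, with $O$ orthogonal, rotates $u_l$ and leaves $X_1,\dots,X_l$ unchanged. So $u_l$ is uniform and independent of $X_1,\dots,X_l$. The $X_l$ are therefore independent, with the laws of $X(n_l,n_{l-1})$. Since $\|D_0u_0\|\le1$,
$$\Theta_I\ge\prod_{l=1}^{L+1}X_l.\tag{4}$$

By property 2,
$$\prod_lR(n_l,n_{l-1})\cdot\prod_lR(n_{l-1},n_l)\ge c_I^{L+1}U^2.$$
Transposing the product in (2) reverses the architecture and preserves $\Theta_I$ and $U$. We may thus assume that $\prod_lR(n_l,n_{l-1})\ge c_I^{(L+1)/2}U$. Then (4) gives
$$\Theta_I\ge e^{-\Delta}c_I^{(L+1)/2}U,\qquad \Delta:=\sum_l\log_+\frac{R(n_l,n_{l-1})}{X_l}.$$

By property 4, there is $N=N(\varepsilon)$ for which $\mathbb E\Delta\le\varepsilon^2(L+1)$. Markov's inequality gives $\Delta\le\varepsilon(L+1)$ with probability at least $1-\varepsilon$. Jensen's inequality gives $\mathbb Ee^{-\Delta}\ge e^{-\varepsilon(L+1)}$. Both claims follow from $e^{-\varepsilon}\ge1-\varepsilon$. ∎

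### A.3 Proof of Theorem 3: Optimality of the Constants

Bound the diagonal matrices of the width-$k$ layers by $1$ in norm. Independence gives $\mathbb E\Theta_I\le(\mathbb EB)^{(L+1)/2}$, where $B=\max_D\|W_2DW_1\|$. If $v_i$ are the columns of $W_2$ and $w_i$ the rows of $W_1$, then
$$B=\max_{x,y\in S^{k-1}}\ \sum_{i=1}^n\max_{d\in I}\ d\,\langle v_i,y\rangle\langle w_i,x\rangle.$$
The summands are i.i.d., continuous in $(x,y)$, and bounded by the integrable variables $\|v_i\|\|w_i\|$. Each has mean $c_I$. The uniform law of large numbers, which holds in $L^1$ under these conditions, gives $\mathbb EB/n\to c_I$. The two matrices contribute $(\sqrt n+\sqrt k)^2\ge n$ to $U$. ∎

### A.4 Proof of Theorem 4: Growth Rate at Constant Width

**Lower bounds.** For large $n$, properties 3 and 4 give $\mathbb E\log X(n,n)>\log(\underline\kappa\sqrt n)$. Properties 1 and 2 give
$$R(m,n)\ge c_I(\sqrt m+\sqrt n).\tag{5}$$
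So, by property 4, the expectations of the first and last factors in (4) are at least $c_I/2$ times the corresponding factors of $U$. Independence and Jensen's inequality give the bound on $\mathbb E\Theta_I$. The law of large numbers for $\sum_{l=2}^L\log X_l$ gives the statement in probability.

**Upper bounds.** Gaussian comparison was applied to a single matrix by Stojnic (2013) and to chains of matrices by Berlyand et al. (2026). We use the min–max form, which retains the constraint linking consecutive layers.

*Gordon's inequality (1985).* Let $\mathcal X,\mathcal Y$ be continuous Gaussian processes on a product $\mathcal S\times\mathcal T$ of compact sets, with equal means. Suppose that $\operatorname{Cov}(\mathcal X_{s,y},\mathcal X_{s',y'})\ge\operatorname{Cov}(\mathcal Y_{s,y},\mathcal Y_{s',y'})$, with equality when $s=s'$. Then $\min_s\max_y\mathcal X$ stochastically dominates $\min_s\max_y\mathcal Y$.

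For $\lambda>0$, with $d$ ranging over the two endpoints of $I$, define
$$M:=\max_\gamma\ \mathbb E\max_d\Big[\big(\sqrt{1+\lambda}\,\cos\gamma\;dG+\sin\gamma\;d^2H\big)^2-d^2G^2\Big],\qquad \kappa^2:=\Big(1+\frac1\lambda\Big)M.$$

*Step 1: one layer.* Let $g,h\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Suppose that $D$ is extreme, $\|v\|=1$, $D^2v=v$ and $Du=rv$. With $\alpha=\langle Dg,v\rangle$,
$$\|u-g\|^2\ge\|rv-Dg\|^2\ge\frac{\lambda}{1+\lambda}r^2-(1+\lambda)\alpha^2+\|Dg\|^2.$$
Since $\langle h,v\rangle=\langle D^2h,v\rangle$, the Cauchy–Schwarz inequality gives
$$(1+\lambda)\alpha^2+\langle h,v\rangle^2\le\max_\gamma\big\|\sqrt{1+\lambda}\,\cos\gamma\,Dg+\sin\gamma\,D^2h\big\|^2.$$
Subtract $\|Dg\|^2$, maximize over $D$ coordinate by coordinate, and apply the law of large numbers uniformly in $\gamma$. We obtain
$$\|u-g\|^2\ge\frac{\lambda}{1+\lambda}r^2+\langle h,v\rangle^2-M-o_P(1),\tag{6}$$
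where the error depends only on $g$ and $h$.

*Step 2: a block of layers.* Fix $K$, and let $A_1,\dots,A_K$ be independent $n\times n$ matrices with $\mathcal N(0,1/n)$ entries. Put $Z_K=\max\|D_KA_K\cdots D_1A_1\|$. Let $\mathcal S$ be the compact set of tuples consisting of unit vectors $v_0,\dots,v_K$, vectors $u_l$ with $\|u_l\|\le3$, extreme $D_l$, and numbers $r_l\ge0$ such that
$$D_lu_l=r_lv_l,\qquad D_l^2v_l=v_l,\qquad\sum_{l=1}^Kr_l^2\ge T:=\Big(1+\frac1\lambda\Big)(KM+3).$$
We claim that, with probability tending to one, no tuple in $\mathcal S$ satisfies $u_l=A_lv_{l-1}$ for all $l$. We may assume that $\mathcal S$ is nonempty.

For $y=(y_1,\dots,y_K)$ in the unit ball of $\mathbb R^{nK}$, set
$$\mathcal X=\sum_l\big[\langle y_l,A_lv_{l-1}-u_l\rangle+\zeta_l\|y_l\|\big],\qquad \mathcal Y=\sum_l\big[\langle y_l,g_l-u_l\rangle+\|y_l\|\langle h_{l-1},v_{l-1}\rangle\big].$$
Here the $\zeta_l$ and the entries of $g_1,\dots,g_K,h_0,\dots,h_K$ are independent $\mathcal N(0,1/n)$ variables, independent of the $A_l$. The means agree. The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
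$$\frac1n\sum_l\big(\|y_l\|\|y_l'\|-\langle y_l,y_l'\rangle\big)\big(1-\langle v_{l-1},v_{l-1}'\rangle\big),$$
so Gordon's inequality applies.

Write $\beta=\sum_{l=0}^{K-1}\langle h_l,v_l\rangle^2$. Sum (6) over $l=1,\dots,K$ and use $\|h_l\|\to1$. With probability tending to one, all tuples in $\mathcal S$ satisfy
$$\sum_l\|u_l-g_l\|^2\ge\beta+1,\qquad\beta\le2K.$$
Taking $y$ to be the unit vector along $(g_l-u_l)_l$ gives
$$\max_y\mathcal Y\ge\sqrt{\beta+1}-\sqrt\beta\ge\delta:=\sqrt{2K+1}-\sqrt{2K}.$$
Hence $\min_{\mathcal S}\max_y\mathcal X\ge\delta$ with probability tending to one. A tuple with $u_l=A_lv_{l-1}$ for all $l$ would have $\max_y\mathcal X\le\|\zeta\|=o_P(1)$. This proves the claim.

Now take extreme matrices and a unit input that attain $Z_K$, and normalize the vector after each layer. This gives a tuple with $u_l=A_lv_{l-1}$ and $\prod_lr_l=Z_K$. With probability tending to one, all $\|A_l\|\le3$, so the claim forces $\sum_lr_l^2<T$. The arithmetic–geometric mean inequality then gives
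$$Z_K\le(T/K)^{K/2}\le e^{3/(2M)}\kappa^K.$$
Since $Z_K\le\prod_l\|A_l\|$ is bounded in $L^2$ uniformly in $n$, the same bound holds for $\limsup_n\mathbb EZ_K$.

*Step 3: the constants.* In the general class, write $c=2/\pi$. Then $M+1$ is the largest eigenvalue of
$$\begin{pmatrix}1+\lambda&c\sqrt{1+\lambda}\\ c\sqrt{1+\lambda}&1\end{pmatrix},$$
so $M=\lambda/2+\sqrt{\lambda^2/4+c^2(1+\lambda)}$. For $\lambda=4/5$, we get $\kappa^2<3.023<1.74^2$.

In the monotone class, take $\lambda=2/\pi$ and put $s=|\sin\gamma|$. We need the expected positive part of a quadratic form in $(G,H)$ with trace $\tau=\frac2\pi(1-s^2)$ and determinant $-s^2$. In polar coordinates, it equals
$$\frac1{2\pi}\int_0^{2\pi}\big(\tau+\sqrt{\tau^2+4s^2}\cos\varphi\big)_+d\varphi=\frac1\pi\Big[1-s^2+2s+\tau\arctan\frac{\tau}{2s}\Big].$$
For $0<s<1$, put $x=(1-s)/(1+s)$. The partial fraction expansion of the tangent gives
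$$\tan\frac{\pi x}2=\frac{4x}\pi\sum_{j\ge1\text{ odd}}\frac1{j^2-x^2}\ge\frac{4x}{\pi(1-x^2)}=\frac\tau{2s}.$$
Thus $\tau\arctan(\tau/2s)\le(1-s)^2$, and the expectation is at most $2/\pi$. It equals $2/\pi$ at $s=0$ and $s=1$. Hence $M=2/\pi$ and $\kappa^2=1+2/\pi<1.28^2$.

*Step 4: arbitrary depth.* Since $\kappa<\overline\kappa$, we can fix $K$, and then $N$, such that $\mathbb EZ_K\le\overline\kappa^K$ for $n\ge N$. Split $W_2,\dots,W_L$ into $\lfloor(L-1)/K\rfloor$ full blocks, and bound all remaining matrices by their norms as in (1). Independence gives $\mathbb E\Theta_I\le(\overline\kappa/2)^{L-K}U$. ∎

## Appendix B. Proof of Proposition 5: Forward and Backward Gains

### B.1 A Martingale Construction for One Layer

We build $Du$ from orthogonal martingale increments. This idea comes from spin-glass optimization (Montanari, 2019; El Alaoui et al., 2021), and the initial phase in App. B.3 is modeled on Sellke (2024). We give a direct proof by the conditioning technique of Bolthausen (2014), which places no restriction on $m/n$.

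Let $d:\mathbb R^2\to I$ be measurable, and put $\Psi(G,H)=G\,d(G,H)$. Define
$$p=\mathbb E\Psi^2,\qquad b=\mathbb E[H\Psi],\qquad F(t)=\mathbb E[\Psi(G,H)\Psi(G,H')],$$
where $(H,H')$ is a standard normal pair with correlation $t$, independent of $G$. By the Hermite expansion, $F$ is a power series with nonnegative coefficients, and $F(1)=p$.

For a partition $0=t_0<\dots<t_K=1$, put
$$a_j=\sqrt{t_j-t_{j-1}},\qquad q_1=\sqrt{F(0)},\qquad q_{j+1}=\sqrt{F(t_j)-F(t_{j-1})}\quad(1\le j\le K),$$
and $S=\sum_{j=1}^Ka_jq_j$.

**Lemma 6.** *Suppose $b>0$. For every fixed partition, as $\min(m,n)\to\infty$,*
$$X(m,n)^2\ge pm+2bS\sqrt{mn}+b^2n-o_P(m+n).$$

*Proof.* Let $G,H_1,\dots,H_{K+1}$ be independent standard normals, and set $a_{K+1}=0$. Put
$$V=\Psi\Big(G,\sum_ja_jH_j\Big),\qquad V_j=\mathbb E[V\mid G,H_1,\dots,H_j].$$
Then $\mathbb EV_j^2=F(t_j)$ for $j\le K$, and $\mathbb E[H_jV]=ba_j$. In particular, $q_{j+1}\ge\mathbb E[H_j(V_j-V_{j-1})]=ba_j>0$ for $j\le K$.

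Define $\varphi_{j+1}=(V_j-V_{j-1})/q_{j+1}$ and $\varphi_1=V_0/q_1$, taking $\varphi_1=1$ if $q_1=0$. These variables are orthonormal, $\varphi_j$ depends only on $G,H_1,\dots,H_{j-1}$, and $V=\sum_{j\le K+1}q_j\varphi_j$.

Write $u=g/\|g\|$ with $g$ standard Gaussian. Let $\xi_1,\dots,\xi_{K+1}$ be further independent standard Gaussian vectors in $\mathbb R^n$. For $j=1,\dots,K+1$, proceed as follows, with $P_0=Q_0=0$.

1. Put $\tilde e_j=\varphi_j(g,h_1,\dots,h_{j-1})/\sqrt n$, evaluated coordinate-wise. Orthonormalize it against $e_1,\dots,e_{j-1}$ to get $e_j$, making any measurable choice in the degenerate case. Let $P_j$ project onto the span of $e_1,\dots,e_j$.
2. Put $w_j=(\mathrm{Id}-Q_{j-1})Ae_j$ and $y_j=w_j/\|w_j\|$. Let $Q_j$ project onto the span of $y_1,\dots,y_j$.
3. Put $h_j=(\mathrm{Id}-P_j)A^\top y_j+P_j\xi_j$.

Inductively, given everything revealed before round $j$, the block $(\mathrm{Id}-Q_{j-1})A(\mathrm{Id}-P_{j-1})$ is a standard Gaussian matrix between the two orthogonal complements. Step 2 reveals one column of this block. Step 3 reveals one row of the remaining columns, in a direction independent of them. What is left is again standard Gaussian, which continues the induction. It follows that $g,h_1,\dots,h_{K+1}$ are independent standard Gaussian vectors, that $\|w_j\|^2\sim\chi^2_{m-j+1}$, and that $\|P_j\xi_j\|^2\sim\chi^2_j$.

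For $i<j$, the vector $Ae_i$ lies in the span of $y_1,\dots,y_i$ and is orthogonal to $y_j$. Therefore
$$A^\top y_j=\|w_j\|e_j+h_j-P_j\xi_j.$$

Put $v=\Psi(g,\sum_ja_jh_j)/\sqrt n$. By the law of large numbers, $\langle\tilde e_i,\tilde e_j\rangle\to\delta_{ij}$ in probability, so $\|e_j-\tilde e_j\|\to0$. Likewise, $\|v\|^2\to p$, $\langle e_j,v\rangle\to q_j$ and $\langle h_j,v\rangle/\sqrt n\to ba_j$. As the $y_j$ are orthonormal,
$$\|Av\|^2\ge\sum_{j=1}^{K+1}\langle A^\top y_j,v\rangle^2=\sum_{j=1}^{K+1}\big(q_j\sqrt m+ba_j\sqrt n\big)^2+o_P(m+n).$$
Finally, $v=(\|g\|/\sqrt n)Du$ for an admissible $D$. Expanding the squares, with $\sum q_j^2=p$ and $\sum a_j^2=1$, proves the lemma. ∎

When two consecutive steps of the partition have equal length, Cauchy–Schwarz gives
$$a_{j+1}q_{j+1}\ge\int_{t_{j-1}}^{t_j}\sqrt{F'(t)}\,dt.\tag{7}$$

### B.2 Properties 1–3 for the General Class

Write $c=2/\pi$ and take $\Psi=|G|\operatorname{sign}H$. (The martingale of a sign also underlies the diffusions of Eldan and Naor, 2019.) Then $p=1$, $b=c$ and $F(t)=c\arcsin t$. We have
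$$\int_0^1\sqrt{F'}=\sqrt c\int_0^1(1-t^2)^{-1/4}dt=\frac{\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}=0.9559\ldots$$
By (7), a fine uniform partition has $S\ge0.955$. Put $k=0.955c$ and define
$$R(m,n)^2=m+2k\sqrt{mn}+c^2n.$$
Properties 1 and 3 follow directly. With $x=\sqrt{n/m}$, property 2 reads
$$(1+2kx+c^2x^2)(c^2+2kx+x^2)\ge c^2(1+x)^4.$$
This holds coefficient by coefficient. The constant and quartic coefficients agree, and
$$2k(1+c^2)>1.70>4c^2,\qquad 1+4k^2+c^4>2.64>6c^2.$$

### B.3 Properties 1–3 for the Monotone Class

For $0<\theta\le\pi/2$, take $\Psi=G\,\mathbf 1\{G(G\cos\theta+H\sin\theta)>0\}$. Polar coordinates give
$$p=p_\theta=\frac{\pi-\theta+\sin\theta\cos\theta}{\pi}\ge\frac12,\qquad b=b_\theta=\frac{\sin^2\theta}\pi.$$
We first show that some partition has $S\ge0.989\sqrt p$.

*Choice of the partition.* Here $F(0)>0$. Let $t_*$ be the smallest minimizer of $F(t)/t$ on $(0,1]$, and let $\mu$ be the minimum. The sequence $t_0=0$, $t_j=F(t_{j-1})/\mu$ increases strictly to $t_*$. Along it, $a_jq_j=\sqrt\mu\,(t_j-t_{j-1})$.

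Use many steps of this sequence, and then a fine uniform grid up to $1$. By (7),
$$\sup S\ge\int_0^1\sqrt{\tilde F'},$$
where $\tilde F(t)=\mu t$ on $[0,t_*]$ and $\tilde F=F$ on $[t_*,1]$. The function $\tilde F$ is convex.

*Comparison with an explicit function.* For any threshold $z$, differentiating the bivariate normal distribution in its correlation gives
$$\mathbb P(H>z\ge H')=\int_t^1\frac{e^{-z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{\arccos t}{2\pi}\le\frac{\sqrt{1-t}}4.$$
Conditioning on $G$, we obtain $F(t)\ge p-\frac14\sqrt{1-t}\ge p(1-\frac12\sqrt{1-t})$.

Let $w=2-\sqrt3$. The tangent to the last function at $t=1-w^2$ is $pt/(4w)$. Let $F_0$ equal this tangent on $[0,1-w^2]$, and $p(1-\frac12\sqrt{1-t})$ afterwards. Then $F_0$ is convex, $F_0\le F$ and $F_0(0)=0$. Hence $F_0\le\tilde F$, with equality at both endpoints.

The majorization inequality of Hardy et al. (1929) says that two convex functions so related satisfy $\int\Phi(\tilde F')\ge\int\Phi(F_0')$ for concave $\Phi$. Therefore
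$$\sup S\ge\int_0^1\sqrt{F_0'}=\sqrt p\,\Big(\frac{1-w^2}{2\sqrt w}+\frac23w^{3/2}\Big)>0.989\sqrt p.$$

*Definition of $R$.* Set
$$R_\theta(m,n)^2=p_\theta m+1.978\,b_\theta\sqrt{p_\theta mn}+b_\theta^2n.$$
The value $R_0=\sqrt m$ corresponds to $D=\mathrm{Id}$. Let $R$ be the maximum of $R_\theta$ over $\theta=0$, $\theta=\pi/2$ and the six angles in the table below. Property 1 is clear, and $\theta=\pi/3$ gives property 3.

For property 2, symmetry and scaling let us take $m=1$ and $n=x^2$ with $x\le1$. If $x\le0.19$, then
$$R_0(1,x^2)\,R_{\pi/2}(x^2,1)\ge\frac1\pi+\frac{0.989\,x}{\sqrt2}\ge\frac{1+2.19x}\pi\ge\frac{(1+x)^2}\pi.$$

For larger $x$, the arithmetic–geometric mean inequality gives $R_\theta^2\ge0.9945\,(\sqrt{p_\theta m}+b_\theta\sqrt n)^2$. Since $1/(0.9945\pi)<0.3201$, it suffices to find $\theta,\theta'$ with
$$(\sqrt{p_\theta}+b_\theta x)(b_{\theta'}+\sqrt{p_{\theta'}}\,x)\ge0.3201\,(1+x)^2.$$
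The left side minus the right side is a concave quadratic, since $b_\theta\sqrt{p_{\theta'}}\le1/\pi$. So we only need to check the endpoints of each interval. All numerical entries below are rounded down.

| Range of $x$ | $\theta,\ \theta'$ | Left side is at least | Ratio to $(1+x)^2$ at the endpoints |
|---|---|---|---|
| $[0.19,\,0.4]$ | $\pi/6,\ 4\pi/9$ | $(0.9854+0.0795x)(0.3087+0.7810x)$ | $0.3229,\ 0.3223$ |
| $[0.4,\,0.7]$ | $\pi/4,\ 2\pi/5$ | $(0.9534+0.1591x)(0.2879+0.8327x)$ | $0.3222,\ 0.3208$ |
| $[0.7,\,1]$ | $\pi/3,\ 3\pi/8$ | $(0.8969+0.2387x)(0.2716+0.8588x)$ | $0.3213,\ 0.3209$ |

### B.4 Property 4 for Both Classes

We first show that $\log_+(R/X)\to0$ in probability. By passing to subsequences, it suffices to treat three cases.

- If $m,n\to\infty$, apply Lemma 6 to the finitely many choices that define $R$, and use (5). The choice $\theta=0$ needs only $X\ge\|Au\|$.
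- If $n$ is bounded, use $X\ge\|Au\|=(1+o_P(1))\sqrt m$ and property 1.
- If $m$ is bounded, use $X\ge\sum_i\max_{d\in I}dA_{1i}u_i=(c_I+o_P(1))\sqrt n$ and property 1.

It remains to show that $\log_+(R/X)$ is bounded in $L^2$. If $m\ge n$, then $R/X\le2\sqrt m/\|Au\|$. The chi-square Chernoff bound gives $\mathbb P(\|Au\|\le t\sqrt m)\le\sqrt e\,t$ for all $m$ and $t>0$, which suffices.

If $m<n$, Chebyshev's inequality gives $X\ge\sum_i(A_{1i}u_i)_+\ge\sqrt n/4$, and hence $R/X\le8$, outside an event of probability $O(1/n)$. On that event, we use $R/X\le2\sqrt n/|(Au)_1|$, where $(Au)_1$ is standard normal. By Cauchy–Schwarz, the event contributes $O(n^{-1/2}\log^2n)$ to the second moment.

Uniform integrability now gives property 4. ∎
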